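# Disentanglement through Multi-task Learning: A One-Page Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that solves many tasks about one world can be forced to represent the factors underlying that world. The Disentangled Representation Theorem of Vafidis, Bhargava and Rangel makes this precise for optimal classifiers of noisy evidence. Their state encodes the maximum likelihood estimate of the latent factors, a sigmoid-like readout makes that estimate approximately linearly decodable, and many random tasks make the decoders orthogonal. We give a short, self-contained proof of all three claims. We compute the encoding that optimality imposes, and read each claim off the resulting identity. The proof uses no information theory, numerical optimization or singular value decomposition. It also turns the approximate equality of the original statement into an error bound that holds on every trial and has the best possible constant.

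## 1 Introduction

A representation supports generalization when each property of the world can be read from it without interference from the others. Such abstract, or disentangled, representations have been recorded in the brain (Bernardi et al., 2020), and they appear in networks trained on many tasks at once (Johnston & Fusi, 2023).

Vafidis et al. (2025), henceforth VBR, explain this phenomenon for agents that accumulate noisy evidence. Their main result, Theorem 3.1, rests on nine numbered statements (their B.1–B.6 and B.8–B.10). These treat one decision boundary, then several, and then nonlinear observations, the last by contradiction with the data processing inequality. Linear decodability is supported by numerical fits, and orthogonality by a discussion of random vectors and singular values. Here we show that two elementary lemmas suffice.

**Contributions.**

- We derive the theorem from one identity, proved at once for all tasks and every injective observation map. The complete proof is Sections B.1–B.3.
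- We replace the numerical fits by a single integral, which handles tanh and sigmoid together, with the constants of VBR. It gives the sharp error of the linear decoder.
- Separately from the main proof, we show that orthogonality needs only a large ratio of tasks to latent dimensions, even when the dimension grows.

### 1.1 Related work

The theorem is due to VBR, and we know of no other proof of it. We keep three of their ingredients: the Gaussian CDF formula for the outputs, the pseudoinverse decoder, and the formula for its Gram matrix. Our contribution is to remove the machinery around these and to prove the two approximate claims.

Inverting a readout and then a full-rank task matrix is standard in work on linear identifiability (Roeder et al., 2021; Lachapelle et al., 2023; Zhou & Klindt, 2026). Closest to us, Gutheil et al. (2026) prove an analogue for categorical latents. They note, as we do, that an injective observation map leaves the posterior unchanged. Their posterior is exactly a sigmoid of a linear function, so the mismatch between readout and noise that we must control does not arise there.

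Our tools are classical. Computing the Gaussian mass of a square in polar coordinates follows Pólya (1949), Owen (1956) and Craig (1991). The convexity it yields is the comparison of the normal and logistic laws in the ordering of van Zwet (1964). Section B.4 describes pseudoinverse rows through distances to subspaces, as in Tao & Vu (2010). Near-orthogonality in that regime can also be obtained by covering arguments (Vershynin, 2010). None of these works is needed to follow our proofs.

## 2 Problem formulation

**Multi-task classification of noisy evidence.** A ground truth $\mathbf x^*\in\mathbb R^D$ generates independent measurements $\mathbf X(1),\dots,\mathbf X(t)\sim\mathcal N(\mathbf x^*,\sigma^2\mathbf I_D)$. The agent sees $f(\mathbf X(1)),\dots,f(\mathbf X(t))$, where $f$ is injective. As usual, $f$ and its inverse are understood to be measurable. There are $N=N_{\text{task}}$ tasks, and task $i$ asks whether $\mathbf c_i^\top\mathbf x^*>b_i$. The unit normals $\mathbf c_i$ form the rows of $\mathbf C\in\mathbb R^{N\times D}$, and the offsets form $\mathbf b\in\mathbb R^N$.

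An agent with latent state $\mathbf Z(t)$ and readout $g$ is *optimal* if, for every $i$,

$$
g(\mathbf Z(t))_i=\Pr\big(\mathbf c_i^\top\mathbf x^*>b_i \,\big|\, f(\mathbf X(1)),\dots,f(\mathbf X(t))\big).
$$

As in the proof of VBR (their Lemma B.1), the prior is flat, so the posterior is the normalized likelihood. Their problem description samples $\mathbf x^*$ from a cube, but the theorem is false if that distribution is used as the prior (Appendix A.1).

**Sigmoid-like readouts.** In general, $g$ and the state space are arbitrary. For linear decoding, VBR take $\mathbf Z(t)\in\mathbb R^N$ and apply one of two functions coordinatewise, each with its own constant:

| Readout | $g(z)$ | $a_g$ |
|---|---|---|
| tanh | $(1+\tanh z)/2$ | $2\sqrt3/\pi$ |
| sigmoid | $1/(1+e^{-z})$ | $0.5886$ |

Let $\Phi$ be the standard normal CDF. We measure how well $g$ cancels $\Phi$ by the *gain* $\gamma_g$, extended continuously to $u=0$, and the *distortion* $\varepsilon_g$:

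$$
\gamma_g(u)=\frac{a_g\,g^{-1}(\Phi(u))}{u},\qquad \varepsilon_g(\rho)=\max\{1-\gamma_g(0),\ \gamma_g(\rho)-1\}.
$$

Perfect cancellation would give gain $1$ and distortion $0$.

**Criterion for disentanglement.** Following the theorem of VBR, we call a representation *abstract* if an affine map decodes the latent estimate from it. It is *disentangled* if the rows of the decoding matrix are also approximately orthogonal.

## 3 Theoretical results

Write $s=\sigma/\sqrt t$ and $\mathbf A=(\mathbf C^\top\mathbf C)^{-1}\mathbf C^\top$. Let $\mu(t)$ be the maximum likelihood estimate of $\mathbf x^*$, and let $\mathbf k=\mathbf C\mu(t)-\mathbf b$ list its signed distances to the boundaries.

**Theorem 3.1 (Disentangled Representation Theorem).** *Let $\sigma>0$, let $N\ge D$, and let $\mathbf C$ have full rank. The following hold for every optimal agent.*

1. *The estimate $\mu(t)$ is the mean of $\mathbf X(1),\dots,\mathbf X(t)$, and it is **encoded in the latent state**:*
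$$
\mu(t)=\mathbf A\big(s\,\Phi^{-1}(g(\mathbf Z(t)))+\mathbf b\big).\tag{1}
$$

2. *For the tanh and sigmoid readouts, $\mu(t)$ is **approximately linearly decodable** by $\tilde\mu(t)=a_g s\,\mathbf A\mathbf Z(t)+\mathbf A\mathbf b$. On every trial,*
$$
\|\mathbf C(\tilde\mu(t)-\mu(t))\|\le\varepsilon_g(\rho)\,\|\mathbf k\|,\qquad \rho=\max_i|k_i|/s.\tag{2}
$$
*In particular, $\varepsilon_g(\rho)<1/8$ when $\rho\le2$.*

3. *For random boundaries the representation becomes **disentangled**. If the normals are i.i.d. and $\mathbf M=\mathbb E[\mathbf c_1\mathbf c_1^\top]$ is invertible, then almost surely*
$$
N\mathbf A\mathbf A^\top\to\mathbf M^{-1}\qquad(N\to\infty).\tag{3}
$$
*Hence the angles between the rows of $\mathbf A$ all tend to $90^\circ$ exactly when $\mathbf M$ is diagonal, as it is for uniformly random directions.*

*Proof.* Points 1, 2 and 3 are proved in Sections B.1, B.2 and B.3, respectively. ∎

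The idea is to compute what the agent must output before asking how to decode it. Optimality leaves one possibility:

$$
g(\mathbf Z(t))=\Phi(\mathbf k/s).\tag{4}
$$

Each point then uses one property of $\mathbf A$. Point 1 uses $\mathbf A\mathbf C=\mathbf I_D$. Point 2 uses that $\mathbf C\mathbf A$ is an orthogonal projection. Point 3 uses $\mathbf A\mathbf A^\top=(\mathbf C^\top\mathbf C)^{-1}$.

**Strength of results.** Equation 1 and the decoder $\tilde\mu(t)$ are exactly those of VBR, who write $\mu(t)\approx\tilde\mu(t)$ without an error term. Equation 2 supplies that term for all states, and its constant cannot be lowered (Appendix A.2). The case $\rho\le2$ includes every trial whose outputs lie in $[0.023,0.977]$. On such trials, the root mean square decoding error along the task normals is below $s/4$, a quarter of the standard error of $\mu(t)$ itself.

**Growing dimension.** VBR argue for Point 3 by letting the number of tasks increase, which is the limit in Equation 3. One may also read their condition $N\gg D$ as allowing $D$ to grow. Proposition B.3 covers that reading for the same decoder.

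## 4 Discussion

The two proofs compare as follows.

| Claim | VBR | This paper |
|---|---|---|
| Exact decoding | Three lemmas and three theorems, using a rotation, trilateration, sufficiency and data processing | Complete one square and multiply by $\mathbf A$ |
| Linear decoding | Two numerical fits of CDFs, with no bound after inversion | One monotone integral, with a sharp bound |
| Orthogonality | Informal near-orthogonality and a singular value decomposition | The law of large numbers |

Equation 4 also separates the roles of the assumptions. Noise makes each output an invertible function of a distance, and full rank makes those distances determine the estimate. The shape of the readout matters only for linearity, and the distribution of the tasks only for orthogonality. The observation map drops out in the first line.

## References

- S. Bernardi, M. K. Benna, M. Rigotti, J. Munuera, S. Fusi and C. D. Salzman. The geometry of abstraction in the hippocampus and prefrontal cortex. *Cell* 183, 2020.
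- J. W. Craig. A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. *IEEE MILCOM*, 1991.
- J. Gutheil, S. Hitzginger and R. Legenstein. Winner-take-all bottlenecks enforce disentangled symbolic representations in multi-task learning. arXiv:2605.22472, 2026.
- W. J. Johnston and S. Fusi. Abstract representations emerge naturally in neural networks trained to perform multiple tasks. *Nature Communications* 14, 2023.
- S. Lachapelle, T. Deleu, D. Mahajan, I. Mitliagkas, Y. Bengio, S. Lacoste-Julien and Q. Bertrand. Synergies between disentanglement and sparsity: generalization and identifiability in multi-task learning. *ICML*, 2023.
- D. B. Owen. Tables for computing bivariate normal probabilities. *Annals of Mathematical Statistics* 27, 1956.
- G. Pólya. Remarks on computing the probability integral in one and two dimensions. *Proceedings of the Berkeley Symposium on Mathematical Statistics and Probability*, 1949.
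- G. Roeder, L. Metz and D. P. Kingma. On linear identifiability of learned representations. *ICML*, 2021.
- T. Tao and V. Vu, with an appendix by M. Krishnapur. Random matrices: universality of ESDs and the circular law. *Annals of Probability* 38, 2010.
- P. Vafidis, A. Bhargava and A. Rangel. Disentangling representations through multi-task learning. *ICLR*, 2025. arXiv:2407.11249.
- W. R. van Zwet. *Convex Transformations of Random Variables*. Mathematisch Centrum, 1964.
- R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.
- J. Zhou and D. Klindt. Complete or sparse: a tale of two identifiabilities. arXiv:2610.20851, 2026.

## A Supplementary materials

This appendix rules out two stronger readings of the theorem. The proof does not depend on it.

### A.1 The choice of prior

Take $D=N=1$ and $c_1=1$, with the uniform prior on $[-\frac12,\frac12]$. If $b_1=1$, the optimal output is always $0$, so the state need not encode anything.

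Equation 1 also fails for a boundary inside the interval. If $b_1=\mu(t)=\frac14$, the posterior is $\mathcal N(\frac14,s^2)$ conditioned on the interval, and less than half of its mass lies above $\frac14$. Equation 1 then returns a value below $\mu(t)$. By continuity, it does so for all nearby $\mu(t)$ as well.

In any dimension, the cube posterior is the flat posterior conditioned on the cube. Each output therefore differs from Equation 4 by at most the mass of $\mathcal N(\mu(t),s^2\mathbf I_D)$ outside the cube.

### A.2 Limits of linear decoding

Return to the flat prior, with $D=N=1$, $c_1=1$ and $b_1=0$. Equation 4 gives

$$
\tilde\mu(t)=a_g s\,Z(t)=\gamma_g(\mu(t)/s)\,\mu(t).
$$

By Lemma B.2, the supremum of the relative error over $0<|\mu(t)|\le\rho s$ is exactly $\varepsilon_g(\rho)$. So the constant in Equation 2 is the best possible on each such range.

Moreover, $\gamma_g(u)\to\infty$, so $Z(t)$ grows faster than linearly in $\mu(t)$. No affine decoder has bounded error over all trials, and any correct version of Point 2 must deteriorate as the outputs saturate.

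## B Theoretical derivations

**High-level summary of proof.** Lemma B.1 establishes Equation 4, which gives Point 1. Lemma B.2 controls the gain, which gives Point 2. Point 3 is the strong law of large numbers.

*Notation: we fix $t$ and write $\mu$, $\tilde\mu$ and $\mathbf Z$. Scalar functions act on vectors coordinatewise, and norms are Euclidean.*

### B.1 Exact decoding

**Lemma B.1.** *The estimate $\mu$ is the sample mean $\bar{\mathbf X}$, and every optimal agent satisfies $g(\mathbf Z)=\Phi(\mathbf k/s)$.*

*Proof.* Since $f$ is injective, the observations and the measurements determine each other, and so give the same likelihood. Because

$$
\sum_{r=1}^t\|\mathbf X(r)-\mathbf x\|^2=t\,\|\mathbf x-\bar{\mathbf X}\|^2+\sum_{r=1}^t\|\mathbf X(r)-\bar{\mathbf X}\|^2,
$$

the likelihood of $\mathbf x$ is proportional to $\exp(-\|\mathbf x-\bar{\mathbf X}\|^2/2s^2)$. Hence $\mu=\bar{\mathbf X}$, and the posterior is $\mathcal N(\mu,s^2\mathbf I_D)$. Under it, $\mathbf c_i^\top\mathbf x^*-b_i$ has law $\mathcal N(k_i,s^2)$, so it is positive with probability $\Phi(k_i/s)$. ∎

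*Proof of Point 1.* Lemma B.1 says that $s\,\Phi^{-1}(g(\mathbf Z))+\mathbf b=\mathbf C\mu$. Multiply by $\mathbf A$. ∎

### B.2 Linear decoding

**Lemma B.2.** *For both readouts, $\gamma_g$ is even and increases to infinity with $|u|$. Moreover, $\gamma_g(0)>7/8$ and $\gamma_g(2)<9/8$.*

*Proof.* Put $F=2\Phi-1$ and $\psi=\operatorname{artanh}F$, both odd. The sigmoid equals $(1+\tanh(z/2))/2$. Therefore $\gamma_g(u)=\alpha\,\psi(u)/u$, where $\alpha=2\sqrt3/\pi$ for tanh and $\alpha=2\cdot0.5886$ for sigmoid. In both cases $1.10<\alpha<1.18$.

For $u\ge0$, a standard Gaussian point in the plane falls outside the square $[-u,u]^2$ with probability $1-F(u)^2$. Its angle is uniform, and its radius independently exceeds $r$ with probability $e^{-r^2/2}$. At angle $\theta\in[0,\pi/4]$, the square ends at radius $u/\cos\theta$. By symmetry,

$$
1-F(u)^2=\frac4\pi\int_0^{\pi/4}e^{-u^2/(2\cos^2\theta)}\,d\theta .
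$$

Since $F'(u)=\sqrt{2/\pi}\,e^{-u^2/2}$, it follows that

$$
\psi'(u)=\frac{F'(u)}{1-F(u)^2}=\sqrt{\frac2\pi}\left(\frac4\pi\int_0^{\pi/4}e^{-(u^2\tan^2\theta)/2}\,d\theta\right)^{-1}.
$$

The bracket decreases from $1$ to $0$ on $[0,\infty)$. So $\psi'$ increases from $\sqrt{2/\pi}$ to infinity, and so does its running average $\psi(u)/u$.

Finally, $\gamma_g(0)>1.10\sqrt{2/\pi}>7/8$. The two-sigma value $F(2)<0.955<\tanh1.9$ gives $\gamma_g(2)<1.18\cdot0.95<9/8$. ∎

*Proof of Point 2.* Let $\mathbf e=a_g s\,\mathbf Z-\mathbf k$. Lemma B.1 gives $Z_i=g^{-1}(\Phi(k_i/s))$, so $e_i=(\gamma_g(k_i/s)-1)\,k_i$. By Lemma B.2, $|e_i|\le\varepsilon_g(\rho)|k_i|$, and $\varepsilon_g(\rho)<1/8$ for $\rho\le2$.

Since $\mu=\mathbf A(\mathbf k+\mathbf b)$, we have $\tilde\mu-\mu=\mathbf A\mathbf e$. The matrix $\mathbf C\mathbf A$ is an orthogonal projection, so

$$
\|\mathbf C(\tilde\mu-\mu)\|\le\|\mathbf e\|\le\varepsilon_g(\rho)\|\mathbf k\|.\qquad∎
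$$

### B.3 Orthogonality

*Proof of Point 3.* By the strong law of large numbers and the continuity of matrix inversion, almost surely

$$
N\mathbf A\mathbf A^\top=\Big(\frac1N\sum_{i=1}^N\mathbf c_i\mathbf c_i^\top\Big)^{-1}\to\mathbf M^{-1}.
$$

The entries of $\mathbf A\mathbf A^\top$ are the inner products of the rows of $\mathbf A$, and $\mathbf M^{-1}$ is diagonal exactly when $\mathbf M$ is. For uniform directions, symmetry gives $\mathbf M=\mathbf I_D/D$. ∎

This completes the proof of Theorem 3.1.

### B.4 Extension to growing dimension

**Proposition B.3.** *Let $N\ge D\ge2$, and let the normals be independent and uniform on the unit sphere. Let $\theta_{jl}$ be the angle between rows $j$ and $l$ of $\mathbf A$. Then, for every $j$,*

$$
\mathbb E\Big[\max_{l\ne j}\cos^2\theta_{jl}\Big]\le\frac{6D}{N}.
$$

*Proof.* Almost surely $\mathbf C$ has full rank. Split its $j$th column as $\mathbf v=\mathbf p+\mathbf w$, where $\mathbf p$ is the projection of $\mathbf v$ onto the span of the other columns. The rows of $\mathbf A$ lie in the column space of $\mathbf C$, and $\mathbf A\mathbf C=\mathbf I_D$. So row $j$ is parallel to $\mathbf w$, and every other row is orthogonal to $\mathbf v$. By Bessel's inequality,

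$$
\max_{l\ne j}\cos^2\theta_{jl}\le1-\cos^2\angle(\mathbf w,\mathbf v)=\|\mathbf p\|^2/\|\mathbf v\|^2 .
$$

The denominator is a sum of independent variables in $[0,1]$, with total mean $m=N/D$. Its variance is thus at most $m$, and Chebyshev's inequality gives $\Pr(\|\mathbf v\|^2<m/2)\le4/m$.

For the numerator, write $\mathbf w=\mathbf C\mathbf x$, where $x_j=1$ and $\mathbf x$ depends only on $\mathbf C$. Multiply the rows of $\mathbf C$ by fresh independent $\chi_D$ variables, whose mean square is $D$. This produces a matrix $\mathbf G$ with independent standard Gaussian entries. The squared distance from column $j$ of $\mathbf G$ to the span of its other columns has mean $N-D+1$, and it is at most $\|\mathbf G\mathbf x\|^2$. Hence

$$
N-D+1\le\mathbb E\|\mathbf G\mathbf x\|^2=D\,\mathbb E\|\mathbf w\|^2=N-D\,\mathbb E\|\mathbf p\|^2,
$$

so $\mathbb E\|\mathbf p\|^2<1$.

The ratio $\|\mathbf p\|^2/\|\mathbf v\|^2$ never exceeds $1$. Splitting on whether $\|\mathbf v\|^2\ge m/2$ bounds its mean by $2/m+4/m=6D/N$. ∎
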